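# The Exact Reliability of Portfolio Selection by Joint Estimation-Robustness Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint Estimation and Robustness Optimization (JERO) picks the portfolio that meets its return and risk targets on the largest uncertainty set. The hope is that this portfolio is the least likely to fail in the true market, and that the size of the set measures how unlikely failure is. We make both statements precise and prove them for normal returns with unknown mean and covariance, in the presence of a risk-free asset. For a pure return target, the JERO portfolio has the smallest worst-case shortfall probability of all data-driven rules, whenever observations outnumber assets. For a general ratio of return target to risk target, with the number of assets proportional to the sample size, it is optimal up to a constant factor. This holds even where the shortfall probability is exponentially small, and we determine the exponent. If the investor may decline to invest, thresholding the JERO radius is optimal at the exponential scale, simultaneously for all values of the unknown maximal Sharpe ratio. A closed formula converts the radius into the reliability it provides.

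## 1 Introduction

An investor who estimates a market from data faces two questions. Which portfolio is least likely to miss the targets? How strong must the evidence be before that portfolio can be trusted? The JERO framework of Zhu, Xie and Sim [1] proposes an answer to both: maximize the radius of an uncertainty set on which the targets hold, and read the radius as a measure of safety. Wang, Kong, Ahipasaoglu and Qi [2] solved this model with both return and risk constraints, and showed that its solution is efficient for the *estimated* market. We study its performance in the *true* market and compare it with every other use of the data.

### 1.1 Estimation risk and optimal decisions

Much is known about the plug-in Markowitz rule. Its finite-sample behaviour is described in [3, 4]. In particular, Kan, Wang and Zheng [4] give the joint law of its in-sample and out-of-sample Sharpe ratios. The sample frontier is biased when the number of assets $n$ is proportional to the sample size $N$ [5, 6], and shrinkage rules such as [7] are designed for that regime. Pav [8] bounds the expected Sharpe ratio of rules that satisfy two structural assumptions. These results do not determine the smallest failure probability available to an arbitrary rule.

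A second line of work, going back to Hoeffding [9], proves that decisions based on relative entropy balls are optimal at the exponential scale [10, 11]. See [12] for a recent treatment with a Gaussian portfolio example. There the model is fixed as $N$ grows. Here it has about $n^2/2$ parameters, and the estimates do not converge to them.

Invariance does not settle the matter either, because the Hunt–Stein theorem does not apply to the general linear group. The same obstacle arises in the minimax theory of Hotelling's test [13, 14].

### 1.2 JERO framework

Let $\hat\beta$ and $\hat C$ be the sample mean and covariance. The uncertainty set of radius $r$ in [1, 2] is
$$\mathcal E(r)=\{\beta:\ (\beta-\hat\beta)^\top\hat C^{-1}(\beta-\hat\beta)\le e^{2r}-1\}.$$
Each $\beta\in\mathcal E(r)$ is paired with the covariance $\hat C+(\beta-\hat\beta)(\beta-\hat\beta)^\top$. The JERO-MV model of [2] finds the largest $r$ for which one portfolio has return at least $\mu_{target}$ and standard deviation at most $\sigma_{target}$ under all these pairs.

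### 1.3 Main contributions

Returns are measured in excess of the risk-free rate, and $z=\mu_{target}/\sigma_{target}$. A portfolio has a *shortfall* if its true Sharpe ratio is at most $z$.

(i) **JERO-MV is exactly minimax when $z=0$.** For all $2\le n<N$, no rule has a smaller worst-case shortfall probability (Theorem 4).

(ii) **JERO-MV is minimax up to a constant factor for every $z$.** In proportional dimension and below a critical value of $z$, the best possible shortfall probability has exact order $N^{-1/2}e^{-NE}$, with an explicit exponent $E$ (Theorem 6). The proof reflects the market about the JERO portfolio and gives an inequality valid for all rules in finite samples.

(iii) **The JERO radius is an optimal certificate.** Among all procedures that invest wrongly with probability at most $e^{-\kappa N+o(N)}$, a threshold on the radius declines least often, in the worst case and at the exponential scale (Theorem 8). The proof exchanges two rank-one terms of the precision matrix.

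The lower bounds build on two standard tools, Le Cam's two-point method and change of measure. The case $z=0$ of (iii) is essentially a statement about Hotelling's test, and the new content of (iii) is the case $z>0$.

Section 2 fixes notation. Section 3 solves the model and introduces the rate functions. The optimality results are in Section 4, numerical values in Section 5, and concluding remarks in Section 6. The longer proofs are in the appendices.

## 2 Background on Portfolio Selection

There are $n\ge2$ risky assets. We observe $N>n$ independent excess return vectors $\mathbf x_t\sim\mathcal N(\beta,C)$, with $C$ positive definite. The pair $(\beta,C)$ is a *market*. A portfolio is a vector $\mathbf w\in\mathbb R^n$, with the remaining capital held in the risk-free asset. Its true risk and Sharpe ratio are
$$\sigma(\mathbf w)=\sqrt{\mathbf w^\top C\mathbf w},\qquad \mathrm{SR}(\mathbf w)=\beta^\top\mathbf w/\sigma(\mathbf w),\qquad \mathrm{SR}(0):=0 .$$
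Let $\mathcal M(\theta)$ be the set of markets whose maximal Sharpe ratio $(\beta^\top C^{-1}\beta)^{1/2}$ equals $\theta$. A *rule* is any measurable, possibly randomized, map from the data to a portfolio.

With $\hat\beta,\hat C$ the maximum likelihood estimates, put
$$\hat\theta^2=\hat\beta^\top\hat C^{-1}\hat\beta,\qquad M=\hat C+\hat\beta\hat\beta^\top,\qquad \mathbf v=M^{-1}\hat\beta=\frac{\hat C^{-1}\hat\beta}{1+\hat\theta^2}.$$
The vector $\mathbf v$ is the sample tangent portfolio. It is also the coefficient vector in the regression of the constant $1$ on the returns [15]. We use three scalars:
$$Q=\hat\beta^\top\mathbf v=\frac{\hat\theta^2}{1+\hat\theta^2},\qquad L=\frac{\sqrt Q}{\sigma(\mathbf v)},\qquad Z=\mathrm{SR}(\mathbf v).$$
Only $Q$ is observable. The next result is a form of the distribution theory in [4]. Appendix A derives it together with some facts needed later.

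**Proposition 1.** *In every market of $\mathcal M(\theta)$ with $\theta>0$, the density of $(Q,L,Z)$ on $(0,1)\times(0,\infty)\times(-\theta,\theta)$ is*
$$p(q,\ell,\zeta)=\frac{k_{n,N}}{\theta}\,q^{\frac n2-1}(1-q)^{\frac{N-n}2-1}\ell^{N-n}\Big(1-\frac{\zeta^2}{\theta^2}\Big)^{\frac{n-3}2}e^{-\frac N2[(\ell-\sqrt q\,\zeta)^2+(1-q)\theta^2]},\tag{1}$$
*where $k_{n,N}$ depends only on $n$ and $N$. If $\theta=0$, then $Q\sim\mathrm{Beta}(\frac n2,\frac{N-n}2)$.*

In asymptotic statements, $c\in(0,1)$ is fixed, $n=cN+O(1)$ and $N\to\infty$. The letter $A$ denotes positive constants independent of $N$. The symbol $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

## 3 JERO-MV Model

### 3.1 Robust return and risk constraints

Let $\mu_{target}\ge0$, $\sigma_{target}>0$ and $z=\mu_{target}/\sigma_{target}$. By the reformulations in [2, Section 3], JERO-MV with a risk-free asset is
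$$\max_{r\ge0,\ \mathbf w\ne0}\ r\quad\text{s.t.}\quad \sqrt{e^{2r}-1}\,\|\hat C^{1/2}\mathbf w\|\le\hat\beta^\top\mathbf w-\mu_{target},\qquad e^{r}\|\hat C^{1/2}\mathbf w\|\le\sigma_{target}.\tag{2}$$

**Proposition 2.** *Model (2) is feasible if and only if $\hat\theta\ge z$. Almost surely, its optimal portfolios are then positive multiples of $\mathbf v$, and its optimal radius $r_*$ solves*
$$\sqrt{e^{2r_*}-1}+z\,e^{r_*}=\hat\theta.\tag{3}$$

*Proof.* Divide the first constraint by $\|\hat C^{1/2}\mathbf w\|$. The Cauchy–Schwarz inequality and the second constraint give $\sqrt{e^{2r}-1}\le\hat\theta-ze^r$. Equality requires $\mathbf w$ to be a positive multiple of $\mathbf v$. It is attained by the multiple that makes the second constraint binding at $r=r_*$. $\square$

We therefore call $\mathbf v$ the JERO-MV portfolio, and we also use it when (2) is infeasible. A shortfall $\mathrm{SR}(\mathbf w)\le z$ means that no positive multiple of $\mathbf w$ earns more than $\mu_{target}$ within the risk limit $\sigma_{target}$.

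### 3.2 Rate functions

For $q\in(0,1)$ and $\zeta\in\mathbb R$, define $a=a(q,\zeta)>0$ and $b=b(q,\zeta)>0$ by
$$\frac{a-1}{\sqrt a}=\zeta\sqrt{\frac q{1-c}},\qquad \frac{b-1}{\sqrt b}=\zeta\sqrt{\frac{1-q}{c}}.\tag{4}$$
Both increase with $\zeta$ and equal $1$ at $\zeta=0$. Let $D(q)=c\ln\frac cq+(1-c)\ln\frac{1-c}{1-q}$, and set
$$I_\theta(q,\zeta)=\frac12\Big[D(q)-(1-c)\Big(\ln a+1-\frac1a\Big)-c\ln\Big(1-\frac{\zeta^2}{\theta^2}\Big)+(1-q)\theta^2\Big],\tag{5}$$
$$R(q,\zeta)=\frac12\Big[D(q)-(1-c)\Big(\ln a+1-\frac1a\Big)+c\,(\ln b+b-1)\Big].\tag{6}$$
The first is the large deviation rate of $(Q,Z)$ in $\mathcal M(\theta)$. The second is the smallest such rate over all markets. Finally, let
$$S(q)=\frac{q-c}{\sqrt{q(1-q)}},\qquad q_\theta=\frac{\theta^2+c}{1+\theta^2},\qquad S_\theta=S(q_\theta)=\theta^2\sqrt{\frac{1-c}{\theta^2+c}}.$$
The function $S$ increases from $0$ to $\infty$ on $[c,1)$. The number $S_\theta$ is the known limit of the plug-in Sharpe ratio.

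**Proposition 3.** *Let $\theta>0$.*

*(i) $I_\theta$ tends to infinity at the boundary of $(0,1)\times(-\theta,\theta)$. Its only critical point is $(q_\theta,S_\theta)$, where it vanishes. Moreover, $\partial_q^2I_\theta>0$ for $\zeta\ge0$, and $\partial_\zeta I_\theta<0$ for $\zeta\le0$.*

*(ii) For $\zeta>0$, $R(q,\zeta)=\min_{\theta'>\zeta}I_{\theta'}(q,\zeta)$. For $\zeta\le0$, $I_\theta(q,\zeta)\ge R(q,0)=D(q)/2$.*

*(iii) $R(q,S(q))=0$ for $q\ge c$, and $\partial_\zeta R<0<\partial_qR$ when $0\le\zeta<S(q)$. For fixed $\zeta$, $R(q,\zeta)\to\infty$ as $q\to1$.*

## 4 Optimal Reliability by JERO-MV

We compare the shortfall probability of JERO-MV with the best guarantee of any rule:
$$F_N(\theta,z)=\mathbb P(Z\le z),\qquad V_N(\theta,z)=\inf_{\text{rules }\mathbf w}\ \sup_{\mathcal M(\theta)}\ \mathbb P\big(\mathrm{SR}(\mathbf w)\le z\big).$$
By Proposition 1, $F_N$ is the same in all markets of $\mathcal M(\theta)$, so $V_N\le F_N$. The competing rules may use the values of $\theta$ and $z$. The portfolio $\mathbf v$ uses neither.

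### 4.1 The case: $z=0$

Here the investor wants to beat the risk-free rate. In model (2) only the return constraint limits the radius, as in [1].

**Theorem 4.** *For all $2\le n<N$ and $\theta>0$,*
$$V_N(\theta,0)=F_N(\theta,0)=\mathbb E\,\Phi\big(-\theta\sqrt{NB}\big),\qquad B\sim\mathrm{Beta}\Big(\frac{N-n+1}2,\frac{n-1}2\Big).$$

### 4.2 The case: $z>0$

We now need a lower bound that remains sharp for events of exponentially small probability. We pair each market in a suitable family with its mirror image about $\mathbf v$. The JERO-MV portfolio performs equally in the two markets, and no portfolio has Sharpe ratio above $|Z|$ in both. The probability of confusing the two can be computed exactly.

**Proposition 5.** *Let $2\le n<N$, $\theta>0$, $z\ge0$ and $\lambda\in(0,1]$. Define*
$$Y_\lambda=\sqrt{N(\theta^2-Z^2)}\ \Big|\sqrt Q-\frac{(1-\lambda)LZ}{Z^2+\lambda(\theta^2-Z^2)}\Big|.$$
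*For every rule $\mathbf w$ there is a market in $\mathcal M(\theta)$, whose covariance has condition number $1/\lambda$, in which*
$$\mathbb P\big(\mathrm{SR}(\mathbf w)\le z\big)\ \ge\ \mathbb E\big[\mathbf 1\{|Z|\le z\}\,\Phi(-Y_\lambda)\big].\tag{7}$$

One value of $\lambda$ keeps $Y_\lambda$ bounded on the samples that typically cause a shortfall. This gives the following result.

**Theorem 6.** *Fix $c\in(0,1)$, $\theta>0$ and $z\ge0$. For all large $N$,*
$$A^{-1}F_N(\theta,z)\le V_N(\theta,z)\le F_N(\theta,z).$$
*If $z\ge S_\theta$, then $V_N(\theta,z)\asymp1$. If $z<S_\theta$, then*
$$V_N(\theta,z)\asymp N^{-1/2}e^{-NE(\theta,z)},\qquad E(\theta,z)=\min_{0<q<1}I_\theta(q,z)>0 .$$

Thus no shrinkage estimator, position constraint or learning algorithm improves the worst-case shortfall probability by more than a constant factor. A rule that does substantially better must rely on information about the market beyond $\theta$.

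### 4.3 Including the option not to invest

In practice $\theta$ is unknown, and the investor needs a guarantee that holds in every market. A *procedure* either declines or invests in a data-dependent portfolio $\mathbf w$. Given $\kappa>0$, a sequence of procedures is *$\kappa$-reliable* if
$$\limsup_{N\to\infty}\frac1N\ln\ \sup_{(\beta,C)}\ \mathbb P\big(\text{invests and }\mathrm{SR}(\mathbf w)\le z\big)\le-\kappa .$$
By Proposition 3(iii), there is exactly one $\bar q\in(c,1)$ with
$$S(\bar q)>z,\qquad R(\bar q,z)=\kappa.\tag{8}$$
Let $\bar r$ solve (3) with $\hat\theta$ replaced by $\sqrt{\bar q/(1-\bar q)}$. The *JERO procedure* invests in the solution of (2) if that model is feasible and $r_*\ge\bar r$. Equivalently, it invests if $Q\ge\bar q$.

The key step shows that a reliable procedure cannot invest below this threshold throughout $\mathcal M(\theta)$, whatever else it reads from the data.

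**Proposition 7.** *Let $0<z_1<\theta$ and $q\in(c,\bar q)$, and let $\varepsilon_N\to0$ with $\varepsilon_N\ge1/N$. Let $\mathcal A_N$ be the event that $(Q,L,Z)$ is within $\varepsilon_N$ of $\big(q,\sqrt{(1-c)a(q,z_1)},\,z_1\big)$. Every $\kappa$-reliable procedure satisfies*
$$\inf_{\mathcal M(\theta)}\mathbb P(\text{invests}\mid\mathcal A_N)\to0 .$$

**Theorem 8.** *Fix $c\in(0,1)$, $z\ge0$ and $\kappa>0$.*

*(i) The JERO procedure is $\kappa$-reliable. More precisely, uniformly over all markets,*
$$\mathbb P(Q\ge\bar q,\ Z\le z)\le AN^{3/2}e^{-\kappa N}.$$

*(ii) Let $\theta>0$ and $q_\theta<\bar q$. Every $\kappa$-reliable procedure satisfies $\sup_{\mathcal M(\theta)}\mathbb P(\text{declines})\to1$.*

*(iii) Let $q_\theta\ge\bar q$, and put $H(\theta)=\min_{|\zeta|<\theta}I_\theta(\bar q,\zeta)$, which is positive if $q_\theta>\bar q$. In every market of $\mathcal M(\theta)$, the JERO procedure declines with probability $e^{-NH(\theta)+o(N)}$. Every $\kappa$-reliable procedure satisfies*
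$$\sup_{\mathcal M(\theta)}\mathbb P(\text{declines})\ge e^{-NH(\theta)+o(N)}.$$

**Remark 1.** Equations (3) and (8) convert a radius into a reliability exponent. For $z=0$ they read
$$\kappa=\tfrac12D\big(1-e^{-2\bar r}\big),\qquad \bar r>-\tfrac12\ln(1-c).$$
As $c\to0$ this becomes $\kappa=\bar r$, which justifies reading the radius as an exponent in low dimension. For $c>0$, a radius of $-\frac12\ln(1-c)$ is produced by pure noise.

**Remark 2.** All the lower bounds also apply to rules that obey a budget constraint or other position constraints. For the fully invested model of [2], measure returns in excess of the return target. The tangent portfolio selected in [2, Section 4.2] is then a positive multiple of $\mathbf v$, so Theorem 8(i) covers it.

## 5 Numerical Results

The following numbers are evaluations of the formulas above. Take $c=1/2$ and $\hat\theta^2=3$, so that $Q=3/4$. This is the typical observation when $\theta=1$, and $S(3/4)=0.577$.

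**Table 1.** The JERO-MV radius and the reliability exponent it provides.

| Target ratio $z$ | 0 | 0.2 | 0.4 | 0.577 |
|---|---|---|---|---|
| Radius $r_*$ from (3) | 0.693 | 0.538 | 0.411 | 0.316 |
| Exponent $R(3/4,z)$ | 0.0719 | 0.0299 | 0.0064 | 0 |

The radius exceeds the exponent by a factor of nearly ten at $z=0$. It is still large when the exponent has fallen to zero. So the radius is the right statistic to threshold, but the threshold must be calibrated by (8).

For the same $c$ and $\theta$, Theorem 6 gives $E(1,0)=0.194$. An investor who knew $C$ could use $C^{-1}\hat\beta$ and obtain the exponent $\theta^2/2=0.5$. No covariance estimator recovers any part of this gap uniformly over $\mathcal M(1)$.

## 6 Conclusion

JERO-MV was known to select a portfolio that is efficient for the estimated market. We have shown that this portfolio is also the most reliable one in the true market, in the minimax sense: exactly for a pure return target, and up to a constant factor for a general target ratio. After calibration, its radius gives the least conservative decision to invest at each reliability exponent.

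The upper bounds assume independent normal returns and no position limits. Our shortfall event concerns the composition of the portfolio and does not count errors in its leverage. We have not determined the optimal exponent when leverage errors are also counted, or under long-only constraints.

## Appendix A Proof of Proposition 1

First take $\beta=0$ and $C=I$. Since $\hat\beta$ is normal and $N\hat C$ is an independent Wishart matrix, the density of $(M,\hat\beta)$ is proportional to
$$\det(M-\hat\beta\hat\beta^\top)^{(N-n-2)/2}e^{-N\operatorname{tr}M/2}.$$
The substitution $\hat\beta=M\mathbf v$ has Jacobian $\det M$. Hence $(M,\mathbf v)$ has density proportional to
$$(\det M)^{(N-n)/2}(1-\mathbf v^\top M\mathbf v)^{(N-n-2)/2}e^{-N\operatorname{tr}M/2}.$$

Put $\mathbf u=\mathbf v/\|\mathbf v\|$, and let $\hat\beta_\perp$ be the component of $\hat\beta$ orthogonal to $\mathbf u$. In an orthonormal basis starting with $\mathbf u$, the blocks of $M$ are
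$$M_{11}=\frac Q{\|\mathbf v\|^2},\qquad M_{21}=\frac{\hat\beta_\perp}{\|\mathbf v\|},\qquad M_{22}=\frac{\hat\beta_\perp\hat\beta_\perp^\top}{Q}+M',\tag{A.1}$$
where $M'$ is the Schur complement. We have $\det M=M_{11}\det M'$ and $\operatorname{tr}M=M_{11}+\|M_{21}\|^2/M_{11}+\operatorname{tr}M'$. So the density factorizes, and
$$\text{given }(\mathbf v,Q),\quad \hat\beta_\perp\sim\mathcal N\big(0,\tfrac QN I\big)\text{ on }\mathbf u^\perp,\text{ independently of }M'.\tag{A.2}$$
Integrate out $M_{21}$ and $M'$, and pass to polar coordinates for $\mathbf v$. This shows that $\mathbf u$, $Q$ and $L^2=M_{11}$ are independent. The direction $\mathbf u$ is uniform, $Q\sim\mathrm{Beta}(\frac n2,\frac{N-n}2)$ and $NL^2\sim\chi^2_{N-n+1}$.

The triple $(Q,L,Z)$ is unchanged by an invertible linear transformation of the assets. For a general market we may therefore assume $C=I$ and $\|\beta\|=\theta$. The likelihood ratio against $\beta=0$ is $\exp(N\beta^\top\hat\beta-N\theta^2/2)$, where
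$$\beta^\top\hat\beta=\sqrt Q\,LZ+\beta^\top\hat\beta_\perp,\qquad Z=\beta^\top\mathbf u .$$
By (A.2), the conditional expectation of this ratio given $(\mathbf v,Q)$ is
$$\exp\Big\{N\Big[\sqrt Q\,LZ+\tfrac12Q(\theta^2-Z^2)-\tfrac12\theta^2\Big]\Big\}.$$
Multiplying by the three null densities gives (1). The constant $k_{n,N}$ is the product of the normalizing constants of $Q$, of $L$, and of one coordinate of $\mathbf u$. $\square$

Two further facts hold in every market of $\mathcal M(\theta)$, conditionally on $(Q,L,Z)$.

- **(F1)** $\beta^\top C^{-1}\hat\beta$ is normal with mean $\sqrt QLZ+Q(\theta^2-Z^2)$ and variance $Q(\theta^2-Z^2)/N$. This follows by tilting (A.2).
- **(F2)** The component of $C^{1/2}\mathbf v$ orthogonal to $C^{-1/2}\beta$ has a uniformly distributed direction. This follows from rotational symmetry.

## Appendix B Proof of Proposition 3

Define
$$J_\theta(q,\ell,\zeta)=\frac12\Big[D(q)+(\ell-\sqrt q\zeta)^2-(1-c)\Big(1+\ln\frac{\ell^2}{1-c}\Big)-c\ln\Big(1-\frac{\zeta^2}{\theta^2}\Big)+(1-q)\theta^2\Big].$$
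We have $\partial_\ell^2J_\theta>0$. The minimizer in $\ell$ solves $\ell(\ell-\sqrt q\zeta)=1-c$, so by (4) it is $\ell=\sqrt{(1-c)a}$. Substitution gives $\min_\ell J_\theta=I_\theta$. By the envelope theorem,
$$\partial_\zeta I_\theta=\frac{c\,\zeta}{\theta^2-\zeta^2}-\sqrt{\frac{q(1-c)}a},\qquad 2\,\partial_qI_\theta=\frac{q-c}{q(1-q)}-\frac{(1-c)(1-1/a)}q-\theta^2.\tag{B.1}$$

(i) The boundary behaviour follows from (5), because $a$ and $1/a$ are bounded. The sign of $\partial_\zeta I_\theta$ for $\zeta\le0$ is visible in (B.1). For $\zeta>0$ we have $(1-c)(1-1/a)/q=\zeta^2/(a-1)$, which decreases in $q$. For $\zeta=0$ this term vanishes. Since $D''>0$, we get $\partial^2_qI_\theta>0$.

At a critical point, the first equation in (B.1) gives $\zeta>0$ and $q(\theta^2-\zeta^2)=c(a-1)$. Also $q\zeta^2=(1-c)(a-1)^2/a$ by (4). The second equation then becomes $(q-c)/(1-q)=a-1$. Hence
$$a=\frac{1-c}{1-q},\qquad \zeta=S(q),\qquad \theta^2=\frac{q-c}{1-q}.$$
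This is the point $(q_\theta,S_\theta)$. There $1-\zeta^2/\theta^2=c/q$, and (5) equals zero.

(ii) For $\zeta>0$ put $g=\theta^2/(\theta^2-\zeta^2)>1$. The last two terms in the bracket of (5) equal $c\ln g+(1-q)\zeta^2g/(g-1)$. Their minimum is at $g=b$, with value $c(\ln b+b-1)$. For $\zeta\le0$ we have $a\le1$, so every term after $D(q)$ in (5) is nonnegative.

(iii) Substituting $g=b$ in (B.1) gives
$$\partial_\zeta R=\sqrt{c(1-q)b}-\sqrt{\frac{q(1-c)}a},\qquad 2\,\partial_qR=\frac{q-c}{q(1-q)}-\frac{(1-c)(1-1/a)}q-\frac{c(b-1)}{1-q}.$$
The first expression strictly increases in $\zeta$, and the second strictly decreases. At $\zeta=S(q)$ we have $a=(1-c)/(1-q)$ and $b=q/c$. Both expressions vanish there, and so does $R$. Finally, $R\to\infty$ as $q\to1$ because $D$ does. $\square$

We also record two estimates for the law (1).

**Lemma 1.** *(a) For fixed $\theta>0$, $p\asymp N^{3/2}e^{-NJ_\theta}$ uniformly on compact subsets of the domain.*

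*(b) For each $z\ge0$ there is a constant $A$, independent of $\theta>0$, such that for large $N$ and every measurable $\mathcal B\subset\{\zeta\le z\}$,*
$$\mathbb P\big((Q,L,Z)\in\mathcal B\big)\le AN^{3/2}\exp\big\{-(N-A)\inf_{\mathcal B}J_\theta\big\}.$$

*Proof.* Apply Stirling's formula to the three factors of $k_{n,N}$, using $n=cN+O(1)$. This gives $\theta p\asymp N^{3/2}e^{-NJ_\theta}W$, uniformly in $\theta$. Here $W$ is a product of powers of $q$, $1-q$, $\ell$ and $1-\zeta^2/\theta^2$ with bounded exponents. Part (a) follows.

On $\{\zeta\le z\}$ we have $(\ell-\sqrt q\zeta)^2\ge\ell^2/2-z^2$. Therefore, uniformly in $\theta$,
$$\ell^2+|\ln q|+|\ln(1-q)|+|\ln\ell|+|\ln(1-\zeta^2/\theta^2)|\le A(1+J_\theta).$$
It follows that $W\le Ae^{AJ_\theta-\ell^2}$. Integrating over $(q,\ell,\zeta/\theta)$ gives (b). $\square$

For fixed $\theta$, part (b) with $z=\theta$ applies to every set. In particular, $(Q,L,Z)$ converges in probability to the unique zero of $J_\theta$.

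## Appendix C Proof of Theorem 4

For $s\in\{-1,1\}$ and $\mathbf h\in\mathbb R^{n-1}$, consider the following market. The first $n-1$ returns form a standard normal vector $\mathbf x'$. The last return is $s\theta+\mathbf h^\top\mathbf x'+\epsilon$, with $\epsilon$ an independent standard normal variable. This market lies in $\mathcal M(\theta)$, and $\beta^\top\mathbf w=s\theta w_n$. A rule therefore avoids a shortfall only if $w_n$ has the sign of $s$.

Draw $s$ uniformly and, independently, $\mathbf h\sim\mathcal N(0,\tau^2I)$. Let $X'$ be the $N\times(n-1)$ data matrix of the first $n-1$ assets, and let $\mathbf y$ be the data vector of the last. Given $(s,X')$,
$$\mathbf y\sim\mathcal N(s\theta\mathbf 1,\ I+\tau^2X'X'^\top).$$
Every guess of $s$ is wrong with probability at least the Bayes error
$$\mathbb E\,\Phi\Big(-\theta\sqrt{\mathbf 1^\top(I+\tau^2X'X'^\top)^{-1}\mathbf 1}\Big).$$
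As $\tau\to\infty$, the inverse converges to the projector $P$ onto the orthogonal complement of the columns of $X'$. The variable $B=\mathbf 1^\top P\mathbf 1/N$ has the stated Beta law. Hence $V_N(\theta,0)\ge\mathbb E\,\Phi(-\theta\sqrt{NB})$.

To compute $F_N$, use the market $s=1$, $\mathbf h=0$. Since $\mathbf v$ is the coefficient vector of the regression of $\mathbf 1$ on $(X',\mathbf y)$, we have $v_n=\mathbf y^\top P\mathbf 1/\mathbf y^\top P\mathbf y$. Given $X'$, the numerator has law $\mathcal N(\theta NB,NB)$. So $F_N(\theta,0)=\mathbb E\,\Phi(-\theta\sqrt{NB})$. $\square$

## Appendix D Proof of Proposition 5

For a unit vector $\mathbf o$, consider the market
$$\beta=\theta\sqrt\lambda\,\mathbf o,\qquad C=I-(1-\lambda)\mathbf o\mathbf o^\top .$$
It belongs to $\mathcal M(\theta)$. Put $f=1/\lambda-1$. The likelihood of this market relative to $\mathcal N(0,I)$ is
$$p_{\mathbf o}\propto\exp\big\{N\big[-\tfrac f2\,\mathbf o^\top M\mathbf o+\theta\lambda^{-1/2}\,\mathbf o^\top\hat\beta\big]\big\},\tag{D.1}$$
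with a constant that does not depend on $\mathbf o$. In this market $\mathrm{SR}(\mathbf w)=\varphi(\mathbf o^\top\mathbf w/\|\mathbf w\|)$ for $\mathbf w\ne0$, where
$$\varphi(t)=\frac{\theta\sqrt\lambda\,t}{\sqrt{1-(1-\lambda)t^2}}$$
is odd and increasing. We give $\mathbf o$ the uniform prior.

*The reflection.* Write $\mathbf o=t\mathbf u+\mathbf o_\perp$, with $\mathbf u=\mathbf v/\|\mathbf v\|$ and $\mathbf o_\perp\perp\mathbf u$. Set $\mathbf o'=t\mathbf u-\mathbf o_\perp$. For fixed data, $\mathbf o\mapsto\mathbf o'$ is an involution that preserves both the prior and $Z=\varphi(t)$. For every $\mathbf w$,
$$\tfrac12(\mathbf o+\mathbf o')^\top\mathbf w=t\,\mathbf u^\top\mathbf w\le|t|\,\|\mathbf w\|.$$
So if $|Z|\le z$, every portfolio has a shortfall in at least one of the markets $\mathbf o$ and $\mathbf o'$. Averaging over the involution, the Bayes shortfall probability of any rule is at least
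$$\tfrac12\,\mathbb E\big[\mathbf 1\{|Z|\le z\}\min(1,\,p_{\mathbf o'}/p_{\mathbf o})\big].\tag{D.2}$$

*The likelihood ratio.* Let $\xi=\mathbf o_\perp^\top\hat\beta$. By (A.1),
$$\mathbf o^\top M\mathbf o=\frac{t^2Q}{\|\mathbf v\|^2}+\frac{2t\xi}{\|\mathbf v\|}+\frac{\xi^2}Q+\mathbf o_\perp^\top M'\mathbf o_\perp,\qquad \mathbf o^\top\hat\beta=\frac{tQ}{\|\mathbf v\|}+\xi .$$
The reflection changes only the sign of $\xi$. Hence
$$\ln(p_{\mathbf o'}/p_{\mathbf o})=2N\gamma\xi,\qquad \gamma=\frac{ft}{\|\mathbf v\|}-\frac{\theta}{\sqrt\lambda}.$$
By (A.2) and (D.1), the density of $\xi$ given $(\mathbf o,\mathbf v,Q)$ is proportional to
$$\exp\Big(-\frac{\xi^2}{2s^2}-N\gamma\xi\Big),\qquad \frac1{s^2}=\frac NQ\Big(\frac1{1-t^2}+f\Big).$$
The log-likelihood ratio is therefore conditionally $\mathcal N(-2Y^2,4Y^2)$, with $Y=N|\gamma|s$. It follows that the conditional mean of $\min(1,p_{\mathbf o'}/p_{\mathbf o})$ is $2\Phi(-Y)$.

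It remains to identify $Y$. Put $\Delta=1-(1-\lambda)t^2$. Then $\sigma(\mathbf v)^2=\|\mathbf v\|^2\Delta$ and $\theta^2-Z^2=\theta^2(1-t^2)/\Delta$. These give
$$s^2=\frac{\lambda Q(\theta^2-Z^2)}{N\theta^2},\qquad \frac{LZ}{Z^2+\lambda(\theta^2-Z^2)}=\frac{\sqrt Q\,t}{\theta\sqrt\lambda\,\|\mathbf v\|}.$$
Thus $Y=Y_\lambda$, and (D.2) equals the right side of (7). Some $\mathbf o$ has shortfall probability at least the Bayes average. $\square$

## Appendix E Proof of Theorem 6

Let $0\le z<S_\theta$. By Proposition 3(i), $J_\theta$ has no critical point in $\{\zeta\le z\}$. Its minimum over this set is therefore attained on $\zeta=z$, and equals $E=E(\theta,z)>0$.

Since $\partial_\ell^2J_\theta>0$ and $\partial_q^2I_\theta>0$, the minimizer $(q_*,\ell_*,z)$ is unique and the Hessian in $(q,\ell)$ is positive definite there. Also $\partial_\zeta J_\theta<0$ there, because the point is a constrained minimizer but not a critical point. So near this point, for $\zeta\le z$,
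$$J_\theta-E\asymp(q-q_*)^2+(\ell-\ell_*)^2+(z-\zeta).$$
Apply Lemma 1(a) in a small neighbourhood of the point and Lemma 1(b) outside it. This gives $F_N\asymp N^{-1/2}e^{-NE}$. For $z=0$, Theorem 4 completes the proof.

Now let $z>0$. The box
$$|Q-q_*|\le N^{-1/2},\qquad|L-\ell_*|\le N^{-1/2},\qquad z-N^{-1}\le Z\le z$$
has probability of order $N^{-1/2}e^{-NE}$. Choose
$$\lambda=\frac{z(\ell_*-\sqrt{q_*}\,z)}{z\ell_*+\sqrt{q_*}\,(\theta^2-z^2)} .$$
This number lies in $(0,1)$, because $\ell_*-\sqrt{q_*}z=(1-c)/\ell_*>0$. The expression inside the absolute value in $Y_\lambda$ is smooth and vanishes at $(q_*,\ell_*,z)$. Hence $Y_\lambda\le A$ on the box, and Proposition 5 gives $V_N\ge A^{-1}N^{-1/2}e^{-NE}$.

Finally, let $z\ge S_\theta$. By monotonicity it suffices to treat $z=S_\theta$. Repeat the last argument at the zero of $J_\theta$, now with $z-N^{-1/2}\le Z\le z$. On this box $J_\theta=O(1/N)$, so the box has probability at least $1/A$. Again $Y_\lambda\le A$ on it, and so $V_N\ge1/A$. $\square$

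## Appendix F Proof of Proposition 7

We construct two random markets. The first lies in $\mathcal M(\theta)$. The second produces the same data at an exponential cost smaller than $\kappa$, and in it the chosen portfolio often has a shortfall.

**Step 1: parameters.** Put $\theta_1=\theta$ and $\omega=q/(1-c)$. Suppose first that $z>0$. Since $c<q<\bar q$, Proposition 3(iii) gives $z_2\in(0,z)$ with $R(q,z_2)<\kappa$. Any $z_2$ slightly below $\min(z,S(q))$ will do. By Proposition 3(ii), choose $\theta_2>z_2$ with $I_{\theta_2}(q,z_2)=R(q,z_2)$.

For $i=1,2$, write $I_i=I_{\theta_i}(q,z_i)$ and $a_i=a(q,z_i)$, and define
$$g_i=\frac{\theta_i^2}{\theta_i^2-z_i^2},\qquad e_i=\frac{a_i-1}{a_i(g_i-1)},\qquad f_i=a_ig_ie_i,\qquad k_i=\sqrt{\frac{f_i-e_i}{\omega}}.$$
Substitution, using $\omega z_i^2=(a_i-1)^2/a_i$, gives
$$\frac{1+f_i}{1+e_i}=a_i,\qquad \frac{k_i^2f_i}{1+f_i}=\theta_i^2,\qquad k_i^2q=q\theta_i^2+(1-c)\Big(1-\frac1{a_i}\Big).\tag{F.1}$$
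Comparing with (5), we obtain
$$\Psi_i:=\frac12\Big[\theta_i^2-k_i^2q-\ln\frac{1+f_i}{1+e_i}+c\ln\frac{f_i}{e_i}\Big]=I_i-\frac{D(q)}2.\tag{F.2}$$
If $z=0$, take instead $\theta_2=k_2=0$, $e_2=f_2=1$ and $I_2=D(q)/2$. Then (F.2) still holds. In both cases $I_2<\kappa$.

**Step 2: two joint laws.** Under $\mathbb P_1$, draw independent vectors $\psi_1\sim\mathcal N(0,f_1I/n)$ and $\eta_2\sim\mathcal N(0,e_2I/n)$. Then sample the data from the market with precision matrix and mean
$$K_1=I+\psi_1\psi_1^\top+\eta_2\eta_2^\top,\qquad \beta_1=\tilde kK_1^{-1}\psi_1,\qquad\text{where }\ \tilde k=\frac{\theta}{(\psi_1^\top K_1^{-1}\psi_1)^{1/2}}.$$
This market always lies in $\mathcal M(\theta)$.

Under $\mathbb P_2$, draw independent vectors $\eta_1\sim\mathcal N(0,e_1I/n)$ and $\psi_2\sim\mathcal N(0,f_2I/n)$, and use
$$K_2=I+\psi_2\psi_2^\top+\eta_1\eta_1^\top,\qquad\beta_2=k_2K_2^{-1}\psi_2 .$$
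Identify the two sample spaces by keeping the data and setting
$$\psi_1=\eta_1+k_1\mathbf v,\qquad\psi_2=\eta_2+k_2\mathbf v.\tag{F.3}$$
For fixed data, the map $(\psi_1,\eta_2)\mapsto(\eta_1,\psi_2)$ is a translation. Its Jacobian is therefore one.

Let $\mathbb P_*=\mathbb P_1(\,\cdot\mid\mathcal A_N)$. The event $\mathcal A_N$ has the same probability in all markets of $\mathcal M(\theta)$, so conditioning on it does not change the law of $(\psi_1,\eta_2)$. By Lemma 1(a), this probability is $e^{-NI_1+o(N)}$. In Steps 3–5, limits are in $\mathbb P_*$-probability, and $o(1)$ for a vector refers to its norm.

**Step 3: geometry.** We claim that
$$\|\mathbf v\|^2\to\omega,\qquad\|\eta_i\|^2\to e_i,\qquad\mathbf v^\top\eta_i\to0,\qquad\eta_1^\top\eta_2\to0.\tag{F.4}$$
By the law of large numbers, $\|\psi_1\|^2\to f_1$, $\|\eta_2\|^2\to e_2$ and $\psi_1^\top\eta_2\to0$. Hence $\tilde k\to k_1$ and $\beta_1=k_1\psi_1/(1+f_1)+o(1)$. On $\mathcal A_N$,
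$$\mathbf v^\top K_1^{-1}\mathbf v=\frac Q{L^2}\to\frac\omega{a_1},\qquad\beta_1^\top\mathbf v=\frac{Z\sqrt Q}L\to1-\frac1{a_1}=\frac{f_1-e_1}{1+f_1}.$$
So $\|\mathbf v\|$ is bounded in probability, and $\psi_1^\top\mathbf v\to(f_1-e_1)/k_1=k_1\omega$.

The vector $K_1^{1/2}\eta_2$ is bounded in probability. Its inner product with $K_1^{1/2}\beta_1$ is $\tilde k\,\eta_2^\top\psi_1\to0$. By (F2), its inner product with $K_1^{-1/2}\mathbf v$ also tends to zero. That is, $\eta_2^\top\mathbf v\to0$. Consequently,
$$\|\mathbf v\|^2=\mathbf v^\top K_1^{-1}\mathbf v+\frac{(\psi_1^\top\mathbf v)^2}{1+f_1}+o(1)\to\omega\,\frac{1+e_1}{1+f_1}+\omega\,\frac{f_1-e_1}{1+f_1}=\omega .$$
The remaining limits in (F.4) follow from $\eta_1=\psi_1-k_1\mathbf v$. We also obtain $\|\psi_2\|^2\to f_2$ and $\beta_2^\top K_2\beta_2\to\theta_2^2$.

**Step 4: the density ratio.** Consider a market with precision $K=I+\psi\psi^\top+\eta\eta^\top$ and mean $\beta=kK^{-1}\psi$. Since $M\mathbf v=\hat\beta$, its log-likelihood times $2/N$ equals, up to a constant,
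$$\ln\det K-\beta^\top K\beta+k^2Q-\operatorname{tr}M-(\psi-k\mathbf v)^\top M(\psi-k\mathbf v)-\eta^\top M\eta.\tag{F.5}$$
For the first market, replace $\tilde k$ by $k_1$ wherever $k$ appears explicitly in (F.5). The error is $2(\tilde k-k_1)\psi_1^\top\hat\beta$. It is $o(1)$, because $\psi_1^\top\hat\beta=\beta_1^\top K_1\hat\beta/\tilde k$ is bounded in probability by (F1).

By (F.3), the last three terms of (F.5) are then the same for both markets. They equal
$$-\operatorname{tr}M-\eta_1^\top M\eta_1-\eta_2^\top M\eta_2 .$$
Next, $\det K_1\to(1+f_1)(1+e_2)$ and $\det K_2\to(1+f_2)(1+e_1)$. The logarithm of the ratio of the two prior densities, times $2/N$, tends to $c\ln\frac{e_1f_2}{f_1e_2}$. Altogether,
$$\frac1N\ln\frac{d\mathbb P_1}{d\mathbb P_2}\to\Psi_2-\Psi_1=I_2-I_1,\qquad\text{and so}\qquad\frac1N\ln\frac{d\mathbb P_*}{d\mathbb P_2}\to I_2.\tag{F.6}$$

**Step 5: shortfall in the second market.** We show that, with probability tending to one, every $\mathbf w$ with $\mathbf w^\top\eta_2\le0$ has a shortfall in the second market. If $z=0$, this holds because $\beta_2=0$.

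Let $z>0$. By (F.4), $K_2\eta_2=\eta_2+e_2\psi_2+o(1)$. Hence $(1+e_2)\psi_2=k_2\mathbf v+K_2\eta_2+o(1)$, which gives
$$\beta_2=\frac{k_2^2}{1+e_2}K_2^{-1}\mathbf v+\frac{k_2}{1+e_2}\,\eta_2+o(1).$$
Also $\mathbf v^\top K_2^{-1}\mathbf v\to\omega-k_2^2\omega^2/(1+f_2)=\omega/a_2$, and the norm of $K_2$ is bounded in probability. Apply the Cauchy–Schwarz inequality for the inner product given by $K_2^{-1}$. Uniformly over $\mathbf w$ with $\mathbf w^\top\eta_2\le0$, the Sharpe ratio in the second market is at most
$$\frac{k_2^2}{1+e_2}\sqrt{\frac\omega{a_2}}+o(1)=\frac{a_2-1}{\sqrt{\omega a_2}}+o(1)=z_2+o(1).$$
Since $z_2<z$, the claim follows.

**Step 6: conclusion.** The first market depends on $\eta_2$ only through $\eta_2\eta_2^\top$. So $\mathbb P_*$ is invariant under changing the sign of $\eta_2$ while keeping $\psi_1$ and the data fixed. For any procedure with portfolio $\mathbf w$,
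$$\mathbb P_*(\text{invests},\ \mathbf w^\top\eta_2\le0)\ge\tfrac12\,\mathbb P_*(\text{invests}).$$
Fix $\delta>0$ with $I_2+\delta<\kappa$. Step 5 and (F.6) give
$$\mathbb P_2(\text{invests and has a shortfall})\ge e^{-N(I_2+\delta)}\big[\tfrac12\,\mathbb P_*(\text{invests})-o(1)\big].$$
The left side is an average over markets. For a $\kappa$-reliable procedure it is at most $e^{-\kappa N+o(N)}$. Therefore $\mathbb P_*(\text{invests})\to0$. This probability is an average of $\mathbb P(\text{invests}\mid\mathcal A_N)$ over markets in $\mathcal M(\theta)$, which proves the proposition. $\square$

## Appendix G Proof of Theorem 8

(i) Let $\theta>0$, $q\ge\bar q$ and $\zeta\le z$. Proposition 3(ii) and (iii) give
$$J_\theta(q,\ell,\zeta)\ge I_\theta(q,\zeta)\ge R\big(q,\max(\zeta,0)\big)\ge R(q,z)\ge R(\bar q,z)=\kappa .$$
Lemma 1(b) yields the bound, uniformly in $\theta>0$. For $\theta=0$, the Beta law of $Q$ and Stirling's formula give $\mathbb P(Q\ge\bar q)\le A\sqrt N\,e^{-ND(\bar q)/2}$. This suffices, because $D(\bar q)/2=R(\bar q,0)\ge\kappa$.

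(ii) Apply Proposition 7 with $(q,z_1)=(q_\theta,S_\theta)$. The event $\mathcal A_N$ is then centred at the zero of $J_\theta$. So $\mathbb P(\mathcal A_N)\to1$ if $\varepsilon_N\to0$ slowly enough. It follows that $\inf_{\mathcal M(\theta)}\mathbb P(\text{invests})\to0$.

(iii) By Proposition 3(i), $I_\theta$ has no critical point with $q<\bar q$. Its minimum over $\{q\le\bar q\}$ is therefore $H(\theta)$. It is attained at a point $(\bar q,z_1)$, and $z_1>0$ because $\partial_\zeta I_\theta<0$ for $\zeta\le0$. By Lemma 1(b), the JERO procedure declines with probability at most $e^{-NH(\theta)+o(N)}$.

Now take any $\kappa$-reliable procedure and any $q\in(c,\bar q)$. Proposition 7 gives
$$\sup_{\mathcal M(\theta)}\mathbb P(\text{declines})\ge(1-o(1))\,\mathbb P(\mathcal A_N)=e^{-NI_\theta(q,z_1)+o(N)}.$$
Letting $q\uparrow\bar q$ proves the lower bound. By (i), this bound also applies to the JERO procedure, whose probability of declining is constant on $\mathcal M(\theta)$. $\square$
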